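# Greedy Modality Selection via the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Modality selection asks for a small set of input modalities that carries as much information as possible about a target. Cheng et al. (2022) proved that the greedy algorithm is nearly optimal for this problem when the modalities are approximately independent given the target. Their proof first shows that mutual information is approximately submodular, and then adapts the classical greedy analysis. We give a direct proof, made of one four-line inequality and a contraction. It uses only the chain rule and the nonnegativity of mutual information, and it needs no submodularity lemma. The proof yields a slightly stronger bound, which we show is attained for every budget, number of iterations and level of dependence.

## 1 Introduction

A multimodal learner often has access to more sources of data than it can afford to use. Searching all subsets of a given size is expensive, so it is natural to add modalities one at a time, each time taking the one that says the most about the target beyond those already chosen.

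Cheng et al. (2022) justified this rule. Suppose that, given the target, any two disjoint groups of modalities share at most $\epsilon$ bits of information. Their main theorem says that $p$ greedy steps collect a $1-e^{-p/q}$ fraction of the information in the best set of $q$ modalities, up to an additive loss of $q\epsilon$. The proof passes through set functions. It establishes monotonicity and approximate submodularity, inserts them into the argument of Nemhauser et al. (1978), and sums the resulting errors. Earlier work already shows how to shorten the last step (Krause and Cevher, 2010; Qian et al., 2017), but it takes approximate submodularity as its input.

In this paper, we remove that intermediate stage. Let $S$ be the current selection, let $Y$ be the target, and let $Z_1,\dots,Z_m$ be the optimal modalities that are still missing. We expand the single quantity

$$\sum_{j=1}^m I(Z_j;\,Y,Z_1,\dots,Z_{j-1}\mid S)$$

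in two orders. Revealing $Z_1,\dots,Z_{j-1}$ first shows that it is at least the remaining gap to the optimum. Revealing $Y$ first shows that it is at most $q$ times the greedy gain, plus $(q-1)\epsilon$. The classical contraction of the gap then finishes the proof. Our contributions are as follows:

- Prove the theorem of Cheng et al. (2022) at full strength, directly from the chain rule and with no auxiliary lemma. The whole proof is Appendix B.1.
- Show, by a separate example, that the bound delivered by this proof cannot be improved.

## 2 Preliminaries

This section fixes the setting, and then recalls the algorithm and the theorem to be proved.

### 2.1 Notation and Setup

Let $V=\{X_1,\dots,X_k\}$ be an indexed family of random variables, called modalities, and let $Y$ be the target. A subset of $V$ is identified with the tuple of its members, and the empty set with a constant. We write $I$ for mutual information and $H$ for entropy, both in bits.

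The variables need not be discrete. We only require $I(V;Y)<\infty$, so that the objective $S\mapsto I(S;Y)$ is real-valued. This holds in every classification problem with finitely many classes. For a budget $q$, let

$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le q}I(S;Y),$$

and let $S^*$ be a maximizer.

**Assumption 1** ($\epsilon$-Approximate Conditional Independence; Cheng et al., 2022). *The constant $\epsilon\ge0$ satisfies $I(S;S'\mid Y)\le\epsilon$ for all disjoint $S,S'\subseteq V$.*

### 2.2 Greedy Maximization

**Algorithm 1** (Greedy Maximization). The input is a pair of integers $1\le p\le q\le|V|$.

1. Set $S_0=\emptyset$.
2. For $i=0,\dots,p-1$, choose $X\in V\setminus S_i$ to maximize $I(S_i\cup\{X\};Y)-I(S_i;Y)$, and set $S_{i+1}=S_i\cup\{X\}$.
3. Return $S_p$.

Ties are broken arbitrarily. By the chain rule, the gain in step 2 equals $I(X;Y\mid S_i)$.

**Theorem 1** (Cheng et al., 2022). *If Assumption 1 holds, the output of Algorithm 1 satisfies*

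$$I(S_p;Y)\ge(1-e^{-p/q})\,\mathrm{OPT}-q\epsilon .$$

The original proof relies on *$\epsilon$-approximate submodularity*: $I(X;Y\mid B)\le I(X;Y\mid A)+\epsilon$ whenever $A\subseteq B\subseteq V$ and $X\notin B$. We recall this notion only for comparison.

## 3 Modality Selection

Section 3.1 states the guarantee and compares its proof with earlier ones. Section 3.2 shows that the guarantee is exact. Complete proofs appear in Appendix B.

### 3.1 Modality Selection via the Chain Rule

The direct argument proves Theorem 1 in the following stronger form.

**Theorem 2.** *If Assumption 1 holds, the output of Algorithm 1 satisfies*

$$I(S_p;Y)\ \ge\ \Big(1-\big(1-\tfrac1q\big)^p\Big)\big(\mathrm{OPT}-(q-1)\epsilon\big)\ \ge\ (1-e^{-p/q})\,\mathrm{OPT}-q\epsilon .$$

Thus dependence among the modalities lowers the benchmark from $\mathrm{OPT}$ to $\mathrm{OPT}-(q-1)\epsilon$, and the algorithm approaches the lowered benchmark at the usual rate. For $q=1$ the first inequality says that the algorithm is optimal, whatever the value of $\epsilon$.

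**Comparison to previous proofs.** After proving monotonicity, Cheng et al. (2022) proceed in three stages.

1. They expand the gain of a modality at each of two nested sets into three signed information terms, and compare the two expansions. This gives approximate submodularity.
2. They telescope over the optimal set and apply the first stage to each difference.
3. They unroll an inhomogeneous recurrence and sum a geometric series.

The shortest earlier route we know keeps stage 1, and then follows the analysis of approximately submodular functions by Krause and Cevher (2010), as written out by Qian et al. (2017, Lemma 2 and the proof of Theorem 2). That analysis avoids the series by measuring progress against $\mathrm{OPT}-q\epsilon$. It still needs stages 1 and 2.

We borrow this shift of the benchmark, and the contraction itself is that of Nemhauser et al. (1978). Our simplification is to replace stages 1 and 2 by one calculation, display (2). Because it stays conditioned on the current selection, one expansion suffices. No terms have to cancel, and no property of general pairs of nested sets has to be stated or proved.

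**What the proof uses.** Assumption 1 enters only once, to bound

$$\sum_j I(Z_j;Z_1,\dots,Z_{j-1}\mid S_i,Y),$$

the conditional total correlation of the missing optimal modalities. If this sum is at most $\tau$ in every iteration, the same proof gives the first inequality of Theorem 2 with $\tau$ in place of $(q-1)\epsilon$.

This condition does not imply approximate submodularity with a comparable constant. For example, let $Y$ consist of $q$ independent fair bits, and let $N$ be a further independent fair bit. Take as modalities the bits of $Y$, which form $S^*$, together with $N$ and $N\oplus Y_1$. Then $\tau=0$, although observing $N$ raises the gain of $N\oplus Y_1$ from zero to one bit.

### 3.2 Tightness

The next result is not needed for Theorem 2. It shows that the short proof loses nothing.

**Proposition 3.** *For all integers $1\le p\le q$ and all reals $\epsilon,a\ge0$, there are finite-valued modalities and a finite-valued target that satisfy Assumption 1 and have $\mathrm{OPT}=a+(q-1)\epsilon$, such that some run of Algorithm 1 gives*

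$$I(S_p;Y)=\Big(1-\big(1-\tfrac1q\big)^p\Big)a .$$

Hence the first inequality of Theorem 2 is attained at all parameter values for which its right side is nonnegative. In particular, with $a=0$ the algorithm may collect no information while $\mathrm{OPT}=(q-1)\epsilon$, so a loss linear in the budget is unavoidable. The example uses unfavorable tie-breaking and a multi-class target. We do not claim tightness for binary targets.

## 4 Related Work

**Modality Selection.** Theorem 1 and Assumption 1 are due to Cheng et al. (2022), whose framework was developed further by He et al. (2024). Under exact conditional independence, the submodularity of information gain and the resulting greedy guarantee go back to Krause and Guestrin (2005).

**Submodular Optimization.** The gap contraction of Nemhauser et al. (1978) remains the standard analysis of the greedy algorithm; see Neagu et al. (2026) for a recent unified treatment. Krause and Cevher (2010) obtained the bound $(1-1/e)(\mathrm{OPT}-q\epsilon)$ for monotone, $\epsilon$-approximately submodular functions. Zhou and Spanos (2016) and Ajayi et al. (2019) gave guarantees in terms of local additive violations of submodularity. The measure of Ajayi et al. is a sum of $q$ violations, the first of which vanishes. The constant $q-1$ is therefore implicit in their work, and we claim no priority for it.

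The grid in Proposition 3 is the familiar worst case for greedy coverage, of a type that goes back to Cornuéjols et al. (1977). We combine it with a shared one-time pad in order to attain the additive term as well.

**Information Inequalities.** Expanding one mutual information in two orders is a textbook device, used for instance to prove the data processing inequality (Cover and Thomas, 2006). It also underlies the relevance–redundancy identity in feature selection (Brown et al., 2012), which is the three-term expansion used by Cheng et al. For $\epsilon=0$, our calculation is a conditional version of the single-letter bound for memoryless channels.

## 5 Conclusion

The guarantee for greedy modality selection follows from one sum of conditional mutual informations, expanded in two orders, together with the classical contraction. The argument needs no submodularity lemma. It covers discrete and continuous modalities alike, and it gives the exact worst case over general targets.

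## A Preliminary for Missing Proofs

Conditional mutual information is symmetric and nonnegative, and it obeys the chain rule

$$I(A;B,C\mid D)=I(A;B\mid D)+I(A;C\mid B,D).\tag{1}$$

See Cover and Thomas (2006, Chapter 2) for discrete variables and Wyner (1978) for arbitrary ones. In particular, each term on the right of (1) is at most the left side. The proof of Theorem 2 uses no other fact about information.

## B Missing Proofs

### B.1 The Greedy Guarantee

**Theorem 2** (restated). *If Assumption 1 holds, the output of Algorithm 1 satisfies*

$$I(S_p;Y)\ \ge\ \Big(1-\big(1-\tfrac1q\big)^p\Big)\big(\mathrm{OPT}-(q-1)\epsilon\big)\ \ge\ (1-e^{-p/q})\,\mathrm{OPT}-q\epsilon .$$

*Proof.* Fix $i<p$, and let $g=I(S_{i+1};Y)-I(S_i;Y)\ge0$ be the greedy gain. List $S^*\setminus S_i$ as $Z_1,\dots,Z_m$, where $m\le q$, and write $Z_{<j}=(Z_1,\dots,Z_{j-1})$. Since $\mathrm{OPT}\le I(S_i\cup S^*;Y)$, the chain rule (1) gives the first three lines of

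$$
\begin{aligned}
\mathrm{OPT}-I(S_i;Y)
&\le\sum_{j=1}^m I(Z_j;Y\mid S_i,Z_{<j})\\
&\le\sum_{j=1}^m I(Z_j;Y,Z_{<j}\mid S_i)\\
&=\sum_{j=1}^m I(Z_j;Y\mid S_i)+\sum_{j=2}^m I(Z_j;Z_{<j}\mid S_i,Y)\\
&\le qg+(q-1)\epsilon .
\end{aligned}\tag{2}
$$

The second sum starts at $j=2$ because $Z_{<1}$ is empty. For the last line, $I(Z_j;Y\mid S_i)\le g$ by the greedy choice, and $I(Z_j;Z_{<j}\mid S_i,Y)\le I(Z_j;S_i,Z_{<j}\mid Y)\le\epsilon$ by (1) and Assumption 1.

Put $d_i=\mathrm{OPT}-(q-1)\epsilon-I(S_i;Y)$. Then (2) says that $g\ge d_i/q$, so $d_{i+1}=d_i-g\le(1-\frac1q)d_i$. As $1-\frac1q\ge0$, this can be iterated whatever the signs of the $d_i$, and

$$I(S_p;Y)=d_0-d_p\ge\Big(1-\big(1-\tfrac1q\big)^p\Big)d_0 .$$

This is the first inequality. The second follows from $1-e^{-p/q}\le1-(1-\frac1q)^p\le1$ and $\mathrm{OPT},\epsilon\ge0$. ∎

### B.2 The Matching Example

**Proposition 3** (restated). *For all integers $1\le p\le q$ and all reals $\epsilon,a\ge0$, there is a finite-valued instance that satisfies Assumption 1, has $\mathrm{OPT}=a+(q-1)\epsilon$, and admits a run of Algorithm 1 with $I(S_p;Y)=(1-(1-\frac1q)^p)a$.*

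*Proof.* Let $r=1-1/q$, with the convention $0^0=1$. We use two independent blocks of random variables.

*The grid.* Let $U=(U_{ij})$, for $0\le i\le p$ and $1\le j\le q$, consist of independent finite-valued variables with

$$H(U_{ij})=\frac{ar^i}{q^2}\quad(i<p),\qquad H(U_{pj})=\frac{ar^p}{q}.$$

These exist because every nonnegative real is the entropy of some finite distribution. Rows $i,\dots,p$ together have entropy $ar^i$, divided equally among the $q$ columns. In particular, $H(U)=a$.

*The pad.* Choose an integer $n\ge2$ with $\log n\ge\epsilon$, and let $W_1,\dots,W_q$ be independent and uniform on $\mathbb Z/n\mathbb Z$. Using an independent coin, set $Y'=(W_j-W_1)_{j=1}^q$ with probability $\epsilon/\log n$, and $Y'=\bot$ otherwise.

Given $Y'=\bot$, the $W_j$ are independent and uniform. Given any other value of $Y'$, each $W_j$ is uniform and determines all the others. So $H(W_J\mid Y')=|J|\log n-(|J|-1)\epsilon$ for every nonempty index set $J$, where $W_J=(W_j)_{j\in J}$. For disjoint nonempty $J$ and $J'$, it follows that

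$$I(W_J;Y')=(|J|-1)\epsilon,\qquad I(W_J;W_{J'}\mid Y')=\epsilon .$$

*The instance.* The target is $Y=(U,Y')$. The modalities are the rows $R_i=(U_{i1},\dots,U_{iq})$ for $0\le i<p$, and the columns $C_j=(U_{0j},\dots,U_{pj},W_j)$ for $1\le j\le q$.

Let $S,S'$ be disjoint sets of modalities, with column indices $J,J'$. The target determines $U$, and the two blocks are independent. Hence $I(S;S'\mid Y)=I(W_J;W_{J'}\mid Y')\le\epsilon$, which is Assumption 1. For the same reasons, if $U_S$ denotes the grid entries that occur in $S$, then

$$I(S;Y)=H(U_S)+\max(|J|-1,0)\,\epsilon .$$

The $q$ columns maximize both terms, so $\mathrm{OPT}=a+(q-1)\epsilon$.

*The run.* Suppose that $S_i=\{R_0,\dots,R_{i-1}\}$ with $i<p$. Every column then has gain $ar^i/q$, and a remaining row $R_l$ has gain $ar^l/q\le ar^i/q$. So the algorithm may choose $R_i$. This run ends with $S_p=\{R_0,\dots,R_{p-1}\}$ and $I(S_p;Y)=(1-r^p)a$. ∎
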